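# The Sparsest Survivable IP Network Problem under Consistent Routing: extremal bounds and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an IP-over-optical network, one optical failure may remove many IP links. We ask how many links survivability can force on $n$ routers when the optical routing is fixed. Without a condition on the routing, all $\binom n2$ links may be needed. We study consistent routings, in which two lightpaths that meet do so in a single subpath. Suppose that every pair of routers may be linked and that the lightpaths are consistent shortest paths. We show that $2n-3$ links then preserve the connected components under every single fibre failure, and that this bound is tight for every $n\ge3$. This gives a 2-approximation algorithm for the sparsest survivable topology in that setting. For any set of candidate links, any consistent routing and any fixed number of fibre or switch failures, we show that every minimal topology preserving the components has at most $n^{1+o(1)}$ links. Two failures can already force $\frac12n\log_2n$ links.

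**Keywords:** IP-over-optical network, survivability, consistent routing, connectivity certificate, approximation algorithm.

## 1 Introduction

Each link of an IP-over-optical network is carried by a lightpath of the optical layer. Links whose lightpaths share a fibre fail together, so a 2-edge-connected IP topology need not be survivable. The remedy is to add links, and each of them takes a port on two routers. It is therefore natural to ask how many links may be necessary.

In [5], Borne et al. study the design of an IP topology that stays connected after any fibre failure, the optical routing being given. In [4], Borne et al. add demands and capacities, and develop valid inequalities and exact algorithms. In their instances every pair of routers may be linked, and the cost of a link has a fixed part for its ports. Their polyhedral analysis treats the groups of links that fail together as an arbitrary set family. In their real instances, however, these groups come from a routing. We show that a natural property of the routing sharply limits the number of links that are needed.

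For a single layer the answer is classical. In [10], Nagamochi and Ibaraki show that $O(kn)$ edges preserve the components of a graph under any $k$ edge failures. For two layers, the closest work is that of Emek et al. [6]. They consider the sparsest survivable subgraph of a complete overlay graph with arbitrary routing. They prove that the problem is NP-hard and give an approximation algorithm whose ratio is logarithmic in the number of optical nodes. They also obtain $2n-2$ links when every optical node is a router and every fibre is the lightpath between its ends. In that case one can choose links that share no fibre.

Other models of correlated failures have also been studied. In [12], Petruschka et al. give certificates of linear size for a fixed number of failures when each edge depends on a bounded number of resources. Bodwin et al. [3] and Parter and Tzalik [11] give near-linear certificates when few edges fail at each node. Neither hypothesis holds here, since lightpaths may be arbitrarily long and one fibre may carry a quadratic number of links.

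In this paper we assume that the routing is *consistent*, as it is whenever the lightpaths are unique shortest paths. We make no assumption on the optical topology or on the position of the routers. We prove two main results.

- If the graph of candidate links is complete and the lightpaths are consistent shortest paths, then $2n-3$ links suffice against single fibre failures, and this is best possible. With consistency alone, $3n-6$ links suffice. The logarithmic ratio of [6] thus becomes 2 and 3, respectively, for these routings.
- For an arbitrary graph of candidate links, a consistent routing and a fixed number of fibre or switch failures, every minimal topology preserving the components has at most $n\,2^{O(\sqrt{\log n\log\log n})}$ links. No linear bound holds for two failures.

The paper is organised as follows. Section 2 defines the problem. Section 3 treats single fibre failures in complete IP graphs, and Section 4 treats multiple failures in arbitrary IP graphs. Section 5 gives the algorithmic consequences, and Section 6 some concluding remarks.

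## 2 The Sparsest Survivable IP Network Problem

### 2.1 Definitions and notation

As in [4], the network consists of an optical graph $G^2=(V^2,E^2)$ and a simple IP graph $G^1=(V,E^1)$. The nodes and edges of $G^2$ are *switches* and *fibres*, and both are called *elements*. The nodes and edges of $G^1$ are *routers* and *links*. We identify each router with its own switch, so that $V\subseteq V^2$, and we let $n=|V|$.

Each link $f=uv$ has a *lightpath* $P_f=P_{uv}$, which is a simple path of $G^2$ between $u$ and $v$. For an element $z$, let $F_z=\{f\in E^1 : z\in P_f\}$. For a set $S$ of elements, let $F_S=\bigcup_{z\in S}F_z$. With $\mathcal F=\{F_e : e\in E^2\}$, a spanning subgraph $H$ of $G^1$ is *$\mathcal F$-connected* if $H\setminus F_e$ is connected for every fibre $e$.

We denote by $[A,B]$ the set of links between $A$ and $B$, by $\delta_H(W)$ the set of links of $H$ with exactly one end in $W$, and by $\delta(u)$ the set of links at $u$. We write $X+v$ and $X-v$ for adding and removing one member.

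The routing is *consistent* if the intersection of any two lightpaths is empty or a path, possibly reduced to one node. It is a *shortest-path routing* if all the lightpaths are shortest paths for some positive fibre lengths. Unique shortest paths are consistent, but a consistent system need not come from lengths (see [2]).

A consistent routing has the following two properties.

**(T)** If an element $z$ lies on $P_{ux}$ and $P_{uy}$, then these paths coincide from $u$ up to and including $z$.

**(L)** For each router $u$, the sets $F_z\cap\delta(u)$ form a laminar family, that is, any two are disjoint or nested.

Property (T) follows from the definition. For (L), suppose that $z$ precedes $z'$ on a lightpath from $u$. Then (T) gives $F_{z'}\cap\delta(u)\subseteq F_z\cap\delta(u)$.

### 2.2 The problem

A spanning subgraph $H$ of $G^1$ is a *certificate* if $H\setminus F_e$ and $G^1\setminus F_e$ have the same components for every fibre $e$. It is a *$k$-certificate* if $H\setminus F_S$ and $G^1\setminus F_S$ have the same components for every set $S$ of at most $k$ elements.

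When $G^1$ is $\mathcal F$-connected, its certificates are exactly its $\mathcal F$-connected spanning subgraphs. The *Sparsest Survivable IP Network problem* is to find one with as few links as possible.

Without consistency there is no nontrivial bound, even for shortest paths.

**Proposition 2.1** *For every $n\ge3$, there is a shortest-path routing for which the complete graph $G^1$ is $\mathcal F$-connected and no proper spanning subgraph is.*

**Proof.** Join each router $u$ to a common switch by a chain of $n-1$ four-cycles $C_{u,v}$, $v\ne u$, glued at opposite nodes. All fibres have length 1. Each cycle offers an upper and a lower route. Let $P_{uv}$ take the lower route in $C_{u,v}$ and $C_{v,u}$, and the upper route elsewhere.

A lower fibre carries one link. An upper fibre of $C_{u,v}$ carries exactly the links of $\delta(u)-uv$. Hence $G^1$ is $\mathcal F$-connected and every link is needed. □

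## 3 Single fibre failures in complete IP graphs

Throughout this section, $G^1$ is complete and the routing is consistent. Intersections of lightpaths are regarded as sets of fibres.

**Theorem 3.1** *Let $G^1$ be complete with $n\ge3$, and let the routing be consistent. Then $G^1$ has a certificate with at most $3n-6$ links. If the routing is also a shortest-path routing, then $G^1$ has a certificate with at most $2n-3$ links.*

The proof removes the routers one at a time. We will show that some router can always be attached to the others by three links, and by two in the shortest-path case.

### 3.1 Separations

For a shortest-path routing, let $d$ denote the distance in $G^2$.

**Lemma 3.2** *For every fibre $e$, the set $F_e$ contains no triangle. For a shortest-path routing, if $a_1,a_2,a_3,a_4$ are distinct routers with $a_1a_2,\,a_2a_3,\,a_3a_4\in F_e$, then*

$$d(a_1,a_3)+d(a_2,a_4)<d(a_1,a_2)+d(a_3,a_4).\tag{1}$$

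**Proof.** By (T), all the lightpaths that leave a router $u$ and use $e$ reach the same end of $e$ first. Assign that end to $u$. The two routers of a link of $F_e$ are assigned different ends, so $F_e$ is bipartite.

Let $p$ be the end assigned to $a_1,a_3$, and $p'$ the end assigned to $a_2,a_4$. The right-hand side of (1) equals

$$d(a_1,p)+d(a_3,p)+d(a_2,p')+d(a_4,p')$$

plus twice the length of $e$. The triangle inequality gives (1). □

A *separation* with *centre* $v$ is a triple $(A,v,B)$, where the nonempty *sides* $A,B$ partition $V-v$, such that some fibre $e$ satisfies

$$[A,B]\subseteq F_e,\qquad [v,A]\not\subseteq F_e,\qquad [v,B]\not\subseteq F_e.$$

Such a fibre is called a *witness*. The order of the sides is irrelevant. Since $F_e$ has no triangle, no link inside a side belongs to $F_e$.

A set $L\subseteq\delta(v)$ is *sufficient* if

(a) for every fibre $e$, $L\subseteq F_e$ implies $\delta(v)\subseteq F_e$;

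(b) for every separation $(A,v,B)$ and every witness $e$ of it, $L\setminus F_e$ meets both $[v,A]$ and $[v,B]$.

Adding a sufficient set to a certificate of $G^1-v$ yields a certificate of $G^1$. Indeed, $(G^1-v)\setminus F_e$ has at most two components by Lemma 3.2. If the surviving links at $v$ reach two components, then $e$ is a witness and (b) applies. Otherwise (a) is enough.

A router is *removable* if it has a sufficient set of at most two links.

### 3.2 Removable routers

In the three lemmas of this subsection we suppose $n\ge4$.

Write $x\to v$ if $\{x\}$ is a side of a separation with centre $v$. A witness $e$ then satisfies $F_e\cap\delta(x)=\delta(x)-xv$. By (L), and since $n\ge4$, each $x$ has at most one such $v$.

If $x\to v$, let $Q(x)$ be the set of fibres common to all the paths $P_{xr}$, $r\notin\{x,v\}$. It contains every witness of this separation, and by (T) it is an initial segment of these paths. Let $m(x)$ be its last fibre, seen from $x$. Since $P_{xv}$ avoids a witness, (T) gives $m(x)\notin P_{xv}$.

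A router $v$ is *plain* if it is the centre of exactly one separation, and this separation has the form $x\to v$.

**Lemma 3.3**

1. *A router that is the centre of no separation is removable.*
2. *A plain router has a sufficient set of at most three links.*
3. *Let $v$ be plain and not removable, with $x\to v$. Then $m(x)\in P_{vr}$ for some $r\notin\{x,v\}$. Moreover, if $v\to y$, then $y\ne x$ and $m(x)\in P_{vy}$.*

**Proof.** Fix distinct routers $v,x$ and let $U=V-v-x$. The sets $P_{vx}\cap P_{vr}$, $r\in U$, are initial segments of $P_{vx}$, and hence are nested. Call $r$ *divergent* if its set is smallest. For such an $r$, the set $\{vx,vr\}$ satisfies (a). This proves 1.

Now let $v$ be plain with $x\to v$. By (T) applied at $r$, each set $P_{vr}\cap Q(x)$, $r\in U$, is a final segment of $Q(x)$, possibly empty. These sets are nested too. Call $r$ *clean* if its set is smallest.

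A witness lies in $Q(x)$ and is avoided by some $P_{vr}$, $r\in U$. It is therefore avoided by $P_{vr'}$ for every clean $r'$. So $\{vx,vr,vr'\}$ is sufficient whenever $r$ is divergent and $r'$ is clean. This proves 2.

If $v$ is not removable, no router is both divergent and clean. It follows that some router of $U$ is not divergent. It also follows that every divergent $r$ has $P_{vr}\cap Q(x)\ne\emptyset$, and thus $m(x)\in P_{vr}$.

Finally, let $v\to y$ with witness $e$. If $y=x$, the paths $P_{vr}$, $r\in U$, coincide up to $e$, and $e\notin P_{vx}$. Then all the routers of $U$ are divergent, a contradiction. Hence $y\in U$. The fibre $e$ lies in $P_{vx}\cap P_{vr}$ for every $r\in U-y$, but not for $r=y$. So $y$ is divergent, and $m(x)\in P_{vy}$. □

**Lemma 3.4** *If no router is removable, then there are plain routers $v,y$ with $v\to y$.*

**Proof.** See Appendix. □

The next lemma is the only step that uses inequality (1).

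**Lemma 3.5** *For a consistent shortest-path routing, some router is removable.*

**Proof.** Assume the contrary. Take $v,y$ as in Lemma 3.4, and let $x\to v$. Set $e_1=m(x)$ and $e_2=m(v)$. Lemma 3.3 applied to $v$ gives $y\ne x$ and $e_1\in P_{vy}$. Applied to $y$, it gives a router $z\notin\{v,y\}$ with $e_2\in P_{yz}$.

Suppose that $z=x$. Then $e_2$ lies on both $P_{xy}$ and $P_{xv}$, while $e_1$ lies on $P_{xy}$ but not on $P_{xv}$. By (T), $e_2$ precedes $e_1$ on $P_{xy}$, seen from $x$. Take a router $r\notin\{x,v,y\}$. As $e_1\in P_{xr}$, we get $e_2\in P_{xr}$. So $F_{e_2}$ contains the triangle $xv,vr,rx$, which is impossible.

Thus $x,v,y,z$ are distinct, and

$$zx,\ xy,\ yv\in F_{e_1},\qquad xv,\ vz,\ zy\in F_{e_2}.$$

Applying (1) to these two paths of links, we obtain

$$d(z,y)+d(x,v)<d(z,x)+d(y,v)<d(x,v)+d(z,y),$$

a contradiction. □

**Proof of Theorem 3.1.** For $n=3$, take the whole triangle. For $n\ge4$, Lemmas 3.3 and 3.4 give a router $v$ with a sufficient set of at most three links. For a shortest-path routing, Lemma 3.5 gives one with at most two. The graph $G^1-v$, with the same optical graph, satisfies the same hypotheses. Both bounds follow by induction. □

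### 3.3 Tightness

**Theorem 3.6** *For every $n\ge3$, there is a network whose lightpaths are unique shortest paths, such that the complete graph $G^1$ is $\mathcal F$-connected and every $\mathcal F$-connected spanning subgraph has at least $2n-3$ links.*

**Proof.** Take routers $v_1,\dots,v_n$ and further switches $w_3,\dots,w_n$ and $z_1,\dots,z_{2n}$. Set $w_1=v_1$, $w_2=v_2$ and $N=5n$. The fibres are the following.

| Fibres | Length |
|---|---|
| $v_jw_j$ for $3\le j\le n$ | $1$ |
| $z_iz_{i+1}$ for $1\le i<2n$ | $2$ |
| $v_jz_{2j-1}$ and $w_jz_{2j}$ for $1\le j\le n$ | $2N$ |
| $w_jw_{j+1}$ for $1\le j<n$ | $3N$ |

The fibres of the first two rows have total length less than $N$. It follows that the unique shortest paths are

$$(v_i,w_i,w_{i+1},v_{i+1})\qquad\text{and}\qquad(v_i,w_i,z_{2i},\dots,z_{2j-1},v_j)\quad\text{for } j\ge i+2,$$

where a repeated node is read once.

The three lightpaths among $v_1,v_2,v_3$ are pairwise fibre-disjoint. Each later router $v_j$ has fibre-disjoint lightpaths to $v_{j-1}$ and $v_{j-2}$. By induction, $G^1$ is $\mathcal F$-connected.

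When $z_{2i}z_{2i+1}$ fails, the only surviving link leaving $\{v_1,\dots,v_i\}$ is $v_iv_{i+1}$. This forces $n-1$ links. When $v_jw_j$ fails, the surviving links at $v_j$ are the links $v_iv_j$ with $i\le j-2$. This requires one more link for each $j\ge3$, and these $n-2$ links are distinct. □

The bound $2n-3$ can fail under consistency alone. Take routers $0,1,2,3$ and switches $s_0,\dots,s_3$, with indices modulo 4. Let

$$P_{i,i+1}=(i,s_{i-1},s_{i+1},i+1),\qquad P_{i,i+2}=(i,s_i,s_{i+2},i+2).$$

This routing is consistent. The sets $F_{s_0s_2}=\{12,20,03\}$ and $F_{s_1s_3}=\{01,13,32\}$ are complementary spanning trees of $K_4$, and every other $F_e$ is contained in one of them. So $K_4$ is $\mathcal F$-connected and all six links are needed.

## 4 Multiple failures in arbitrary IP graphs

In this section $G^1$ is arbitrary, the routing is consistent, $n\ge2$ and $k\ge1$.

A subgraph $H$ of $G^1$ is *$k$-critical* if each of its links $f$ has a set $S_f$ of at most $k$ elements such that $f\notin F_{S_f}$ and $f$ is a bridge of $H\setminus F_{S_f}$. Every inclusion-minimal $k$-certificate is $k$-critical, and so is every subgraph of a $k$-critical graph. Set

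$$q=\lfloor\log_2n\rfloor,\qquad M=(kq+1)^{3k+1},\qquad\theta=\sqrt{(q+1)(k+3+\log_2q)}.$$

**Theorem 4.1** *If the routing is consistent, every $k$-critical subgraph of $G^1$ has at most $2(q+1)M\,4^{\theta}\,n$ links.*

For fixed $k$ this bound is $n\,2^{O(\sqrt{\log n\log\log n})}$. It is $n^{1+o(1)}$ whenever $k=o(\log n/\log\log n)$, and it does not depend on the size of $G^2$.

We first show that the links of a critical graph passing through one element form a sparse graph. Each $S_f$ therefore yields a small cut. We then find a link whose cut has a dense subgraph on its smaller side, and recurse.

### 4.1 Representative sets

Let $\mathcal L$ be a finite family of finite sets, and $X$ a finite set. A subset $R\subseteq X$ is *$t$-representative* if any collection of at most $t$ members of $\mathcal L$ that covers $R$ also covers $X$. This is a form of the representative families of Monien [9]. The *level* of a nonempty set $C$ is $\lfloor\log_2|C|\rfloor$.

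**Lemma 4.2** *Let $\mathcal L$ be laminar and let $R$ be an inclusion-minimal $t$-representative subset of $X$. Then*

1. *$|R|\le2^t$;*
2. *$|R|\le(t+1)^{2h}$ if the nonempty members of $\mathcal L$ have at most $h$ different levels.*

**Proof.** By minimality, each $x\in R$ can be *isolated*: at most $t$ members cover $R-x$ and miss $x$. We prove both bounds for every set $R$ with this property.

1. We use induction on $t$. If $t=0$, then $|R|\le1$. Suppose $|R|\ge2$. Let $R'$ be maximal among the nonempty sets $C\cap R\ne R$, $C\in\mathcal L$. By laminarity, each such set lies in $R'$ or in $R\setminus R'$. To isolate a point of one part, at least one member is spent on the other part. So each part has the property with $t-1$, and $|R|\le2\cdot2^{t-1}$.

2. We use induction on $h$, the case $h=0$ being clear. Call the members of highest level *top* members. A top member cannot contain two disjoint top members, so the top members inside a maximal one form a chain.

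   Partition $R$ into *blocks* according to the largest top member containing a point, and into *cells* according to the smallest. The points in no top member form one block and one cell. Each member meets at most one block, and each member that is not top meets at most one cell.

   Isolating a point takes one member for each other block, so there are at most $t+1$ blocks. Let $x$ lie in the innermost cell of a block. Every top member meeting that block contains $x$. Isolating $x$ thus takes one member for each other cell of the block, so the block has at most $t+1$ cells.

   Top members do not separate two points of a cell. By induction, each cell has at most $(t+1)^{2h-2}$ points. □

We use representative sets to peel a set $E_1$ of links into layers, in the spirit of [10]. Given $E_i$, each router $u$ selects a subset of $E_i\cap\delta(u)$. Let $R_i$ be the union of the selected sets, and let $E_{i+1}=E_i\setminus R_i$. The selection will ensure the following, for the failure sets $S$ under consideration.

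**(P)** A router incident with a link of $E_i\setminus F_S$ is incident with a link of $R_i\setminus F_S$.

### 4.2 Links through a common element

**Lemma 4.3** *Let $H$ be a $k$-critical subgraph with $p$ nodes whose lightpaths all contain a common element. Then $H$ has at most $q(kq+1)^{3k}p$ links.*

**Proof.** We may suppose that the common element is a switch $o$, and that $H$ has no isolated node. By (T), the lightpaths of $H$ at a router $u$ share their part $T_u$ from $u$ to $o$. Thus $P_{uv}=T_u\cup T_v$.

For an element $z$, let $C_z=\{u : z\in T_u\}$. By consistency, two paths $T_u,T_{u'}$ containing $z$ coincide between $o$ and $z$. Hence the sets $C_z$ form a laminar family. A link of $H$ belongs to $F_z$ exactly when one of its ends is in $C_z$.

Discard the elements with $C_z=\emptyset$, and give each other element the level of $C_z$, which lies in $\{0,\dots,q\}$. Partition the links into at most $(q+1)^k$ classes, so that the sets $S_f$ of one class use only levels from a common set $\Lambda$ with $|\Lambda|\le k$.

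Fix a class $E_1$, and call $S$ *admissible* if the levels of its elements are in $\Lambda$. Peel $E_1$ as follows. Each router selects its links to a minimal $kq$-representative subset of its neighbours in $E_i$, with respect to the sets $C_z$ of level in $\Lambda$. Then (P) holds for admissible $S$ with $|S|\le kq$. By Lemma 4.2, $|R_i|\le(kq+1)^{2k}p$.

*Claim.* Let $1\le i\le q+1$, let $S$ be admissible with $|S|\le k(q+1-i)$, and let $f\in E_i\setminus F_S$. Then the component containing $f$ in $(R_1\cup\dots\cup R_{i-1}\cup\{f\})\setminus F_S$ has at least $2^i$ nodes.

This is clear for $i=1$. For $i\ge2$, let $S'=S\cup S_f$. This set is admissible, $|S'|\le k(q+2-i)\le kq$, and $f\notin F_{S'}$. By (P), each end of $f$ is incident with a link of $R_{i-1}\setminus F_{S'}$. By induction, each end lies in a component of $(R_1\cup\dots\cup R_{i-1})\setminus F_{S'}$ with at least $2^{i-1}$ nodes. This graph does not contain $f$, and $f$ is a bridge of $H\setminus F_{S_f}$, so the two components are distinct. The link $f$ joins them, which proves the claim.

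As $2^{q+1}>n$, the claim with $S=\emptyset$ gives $E_{q+1}=\emptyset$. So each class has at most $q(kq+1)^{2k}p$ links, and the lemma follows. □

### 4.3 Small cuts with a dense side

**Lemma 4.4** *Let $b$ be a positive integer, and let $J$ be a $k$-critical subgraph with $p$ nodes and more than $2^kqbp$ links. Then there are nonempty node sets $X\subseteq W$ of $J$ such that $|W|\le p/2$, $|\delta_J(W)|\le Mp$, and $X$ spans more than $b|X|/4$ links of $J$.*

**Proof.** Peel $E_1=E(J)$, each router $u$ selecting a minimal $k$-representative subset of $E_i\cap\delta(u)$ for the family in (L). Then (P) holds for $|S|\le k$, and $|R_i|\le2^kp$. Hence there is a link $f\in E_{qb+1}$.

The ends of $f$ lie in different components of $J\setminus(F_{S_f}+f)$. Let $W$ be the node set of the smaller of these two. Then $|W|\le p/2$ and $\delta_J(W)\subseteq F_{S_f}+f$. Applying Lemma 4.3 to the links of $J$ through each element of $S_f$, we get

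$$|\delta_J(W)|\le kq(kq+1)^{3k}p+1\le Mp.$$

For $0\le j\le q$, let $X_j$ be the set of nodes of $W$ incident with a link of $E_{jb+1}\setminus F_{S_f}$. These sets decrease with $j$, and $X_q$ contains an end of $f$. As $|X_0|\le n/2<2^q$, there is $j<q$ with $|X_j|<2|X_{j+1}|$.

By (P), each node of $X_{j+1}$ is incident with a link outside $F_{S_f}$ in each of the layers $R_{jb+1},\dots,R_{(j+1)b}$. Such a link differs from $f$, so both its ends are in $W$, and hence in $X_j$. Thus $X=X_j$ spans at least $b|X_{j+1}|/2>b|X_j|/4$ links. □

We now split along this cut and charge it to the smaller side, as Parter and Tzalik [11] do for failures of bounded degree. Here the cut may be too large for that side, and the dense set $X$ deals with this case.

**Proof of Theorem 4.1.** Let $H$ be $k$-critical. For $i\ge1$, let $\rho_i$ be the largest ratio of links to nodes among the nonempty subgraphs of $H$ with at most $2^i$ nodes. Set $\rho_i=0$ for $i\le0$, and let $\ell=\lceil\theta\rceil$. We claim that for $i\ge1$,

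$$\rho_i\le\max\{\,2^kq(4\rho_{i-\ell}+1),\ \ \rho_{i-1}+2^\ell M\,\}.\tag{2}$$

Let $J$ attain $\rho_i$, with $p\le2^i$ nodes, and let $b=\lfloor4\rho_{i-\ell}\rfloor+1$. If $\rho_i\le2^kqb$, then (2) holds. Otherwise take $X\subseteq W$ from Lemma 4.4. Since $b/4>\rho_{i-\ell}$, we have $|W|\ge|X|>2^{i-\ell}\ge2^{-\ell}p$. Counting the links inside $W$, outside $W$ and across the cut gives

$$\rho_ip\le\rho_{i-1}|W|+\rho_i(p-|W|)+Mp.$$

Hence $\rho_i-\rho_{i-1}\le Mp/|W|\le2^\ell M$, which proves (2).

Let $\gamma=2^{k+3}q$. We show by induction that $\rho_i\le y_i$ for $i\ge0$, where $y_i=i\,2^\ell M\gamma^{i/\ell}$. The second term in (2) is at most $y_{i-1}+2^\ell M\le y_i$. If $i\le\ell$, the first term is $2^kq\le M\le y_i$. If $i>\ell$, it is at most $\gamma y_{i-\ell}\le y_i$.

Finally, $2^\ell\le2\cdot2^\theta$ and $\gamma^{(q+1)/\ell}\le2^\theta$. So $H$ has at most $\rho_{q+1}n\le2(q+1)M4^\theta n$ links. □

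### 4.4 Lower bounds

The next theorem shows that the bound cannot be made linear in $n$, and that its dependence on $k$ must be exponential. Hypercubes play a similar role in [3, 11], and binary trees in [1].

**Theorem 4.5** *Even when $G^2$ is a tree, so that the lightpaths are unique, there are networks*

1. *for every $n=2^q$, whose only 2-certificate has $\frac12n\log_2n$ links;*
2. *for every $n>2^k$, whose only $k$-certificate has $2^k(n-2^k)$ links.*

**Proof.** 1. Attach routers $0,\dots,n-1$ by pendant fibres to the successive nodes of an optical path. Let $G^1$ be the hypercube on their binary expansions. Consider a link $f$ between $a$ and $a+2^t$. By cutting at most two fibres of the path, separate the interval $I=\{a,\dots,a+2^t\}$ from the other routers.

Let $s$ be the multiple of $2^t$ with $a<s\le a+2^t$. No link changing a bit of weight less than $2^t$ joins a number below $s$ to a number at least $s$. The only other link inside $I$ is $f$. So $f$ becomes a bridge.

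2. Put $2^k$ routers at the leaves of a complete binary tree of depth $k$, and attach the other routers to its root. Let $G^1$ be the complete bipartite graph between the two groups. For a leaf $u$ of the binary tree, cut the $k$ fibres of that tree which branch off the path from the root to $u$. The surviving links form the star $\delta(u)$, and each is a bridge. □

The first example can be made complete. Add a switch adjacent to all the routers, and route every missing link through it. The routing stays consistent, and every 3-certificate contains the hypercube.

## 5 Algorithms and applications

The proof of Theorem 3.1 gives the following procedure.

**Algorithm 1**

> $X\leftarrow V$; $H\leftarrow\emptyset$;
> **while** $|X|>3$ **do**
> &emsp;in the graph induced by $X$, find a router $v$ and a sufficient set $L$ at $v$ with $|L|$ minimum;
> &emsp;$H\leftarrow H\cup L$; $X\leftarrow X-v$;
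> **end while**
> add the three links of $X$ to $H$.

Only sets $L$ of at most three links have to be tried, and each is tested by one component computation per fibre. So the running time is polynomial.

**Corollary 5.1** *Let $G^1$ be complete and $\mathcal F$-connected, with $n\ge3$. Algorithm 1 approximates the Sparsest Survivable IP Network problem within $3-6/n$ for consistent routings, and within $2-3/n$ for consistent shortest-path routings.*

**Proof.** An $\mathcal F$-connected graph has minimum degree at least 2, and hence at least $n$ links. Apply Theorem 3.1. □

In [4], a link costs $c+\kappa(f)$, where $c$ is the port cost. If $0\le\kappa(f)\le\alpha c$ for all $f$, the same ratios hold for this cost up to a factor $1+\alpha$.

The problem remains hard under our hypotheses.

**Proposition 5.2** *Deciding whether a complete IP graph has an $\mathcal F$-connected spanning subgraph with $n$ links is NP-complete, even when the lightpaths are unique shortest paths.*

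**Proof.** Membership in NP is clear. We reduce from the directed Hamiltonian cycle problem [7]. After replacing each node by a directed path on three nodes, we may suppose that there are no opposite arcs.

Take a switch $o$. For each node $u$, take a router $u$, a switch $u'$, and fibres $uu'$ and $u'o$ of lengths 1 and 4. For each arc $(u,v)$, add a fibre $uv'$ of length 6. The unique shortest path is $(u,v',v)$ for an arc $(u,v)$, and $(u,u',o,v',v)$ for nonadjacent $u,v$.

When $uu'$ fails, the only surviving links at $u$ correspond to arcs leaving $u$. An $\mathcal F$-connected subgraph with $n$ links is thus a Hamiltonian cycle containing an arc leaving each node, that is, a directed Hamiltonian cycle. Conversely, the lightpaths of such a cycle are fibre-disjoint, so the cycle is $\mathcal F$-connected. □

We finally return to the capacitated problem MCSIPND$_m$ of [4]. There, any number of facilities may be installed on a link, and given positive demands must be routable after each fibre failure. Call a set of links *feasible* if some installation on it achieves this.

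**Corollary 5.3** *For a consistent routing, every inclusion-minimal feasible set of links of an MCSIPND$_m$ instance has at most $n^{1+o(1)}$ links. If moreover $G^1$ is complete, $n\ge3$ and the lightpaths are shortest paths, then every feasible instance has a feasible set of at most $2n-3$ links.*

**Proof.** A set of links is feasible exactly when it connects the ends of each demand after each fibre failure. So a minimal feasible set is 1-critical, and every certificate of a feasible instance is feasible. Apply Theorems 4.1 and 3.1. □

This corollary concerns the number of links and gives no bound on the cost of the capacities. For the uncapacitated problem of [5] with positive costs, every optimal solution is minimal. Under a consistent routing it therefore has at most $n^{1+o(1)}$ links.

## 6 Concluding remarks

We have studied how many IP links survivability can force when the optical routing is fixed. For complete IP graphs, single fibre failures and consistent shortest paths, the worst case is exactly $2n-3$. It rises to $\binom n2$ if ties between shortest paths are broken inconsistently. For arbitrary IP graphs and a fixed number of failures, consistency still forces every minimal topology to have at most $n^{1+o(1)}$ links.

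Some gaps remain. For complete graphs, single fibre failures and general consistent routings, the worst case lies between $2n-3$ and $3n-6$. For arbitrary graphs and fixed $k\ge2$, we do not know whether the factor multiplying $n$ in Theorem 4.1 can be made polylogarithmic. For $k=1$, we do not know whether it can be made constant.

## References

[1] Baswana S., Choudhary K., Roditty L. (2016). "Fault tolerant subgraph for single source reachability: generic and optimal". *Proceedings STOC 2016*.

[2] Bodwin G. (2019). "On the structure of unique shortest paths in graphs". *Proceedings SODA 2019*.

[3] Bodwin G., Haeupler B., Parter M. (2024). "Fault-tolerant spanners against bounded-degree edge failures: linearly more faults, almost for free". *Proceedings SODA 2024*, 2609-2642.

[4] Borne S., Gourdin E., Klopfenstein O., Mahjoub A. R. (2010). "The Multilayer Capacitated Survivable IP Network Design Problem: valid inequalities and Branch-and-Cut". *Cahier du LAMSADE 300*.

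[5] Borne S., Gourdin E., Liau B., Mahjoub A. R. (2006). "Design of survivable IP-over-optical networks". *Annals of Operations Research 146*, 41-73.

[6] Emek Y., Fraigniaud P., Korman A., Kutten S., Peleg D. (2012). "Notions of connectivity in overlay networks". *Proceedings SIROCCO 2012*; arXiv:1601.01104.

[7] Karp R. M. (1972). "Reducibility among combinatorial problems". *Complexity of Computer Computations*, 85-103.

[8] Mader W. (1972). "Ecken vom Grad n in minimalen n-fach zusammenhängenden Graphen". *Archiv der Mathematik 23*, 219-224.

[9] Monien B. (1985). "How to find long paths efficiently". *Annals of Discrete Mathematics 25*, 239-254.

[10] Nagamochi H., Ibaraki T. (1992). "A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph". *Algorithmica 7*, 583-596.

[11] Parter M., Tzalik E. (2024). "Connectivity certificate against bounded-degree faults: simpler, better and supporting vertex faults". arXiv:2411.11054.

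[12] Petruschka A., Sapir S., Tzalik E. (2024). "Color fault-tolerant spanners". *Proceedings ITCS 2024*, 88:1-88:17.

## Appendix: Proof of Lemma 3.4

**Proof.** We work inside a smallest side, as in the fragment arguments for minimally connected graphs [8].

By Lemma 3.3, every router is the centre of a separation. As $n\ge4$, every separation has a side with at least two routers. Choose a separation $(D,s,B)$ with $|D|\ge2$ and $|D|$ minimum, and let $e$ be a witness. By (T), we have the following.

(∗) For $u\in D$ and $b\in B$, the part of $P_{ub}$ from $u$ to $e$ does not depend on $b$, and the part from $e$ to $b$ does not depend on $u$.

*Claim 1.* If $(A,w,A')$ is a separation with $w\in D$ and $B\subseteq A'$, then $|A|=1$.

We have $A\subseteq D-w+s$. Suppose $|A|\ge2$. By the choice of $D$, we get $A=D-w+s$ and $A'=B$. Let $e'$ be a witness of this separation. Choose $u\in D-w$, and $b_0\in B$ with $wb_0\notin F_{e'}$.

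The fibre $e'$ lies on $P_{ub_0}$ but not on $P_{wb_0}$. By (∗), it precedes $e$ on every $P_{ub}$, $b\in B$, seen from $u$. It also lies on every $P_{sb}$, $b\in B$. Applying (T) at $b$, we get $e\in P_{sb}$ for all $b\in B$. This contradicts $[s,B]\not\subseteq F_e$, and proves the claim.

*Claim 2.* If $(A,w,A')$ is a separation with $w\in D$, then $B$ is contained in one of its sides.

Assume that $B$ meets both sides, and let $e'$ be a witness. Name the sides so that $A'$ contains a router $u_0\in D-w$, and take $b'\in A'\cap B$.

For each $b\in A\cap B$, the fibre $e'$ lies on $P_{u_0b}$ but not on $P_{u_0b'}$. By (∗), it lies on $P_{ub}$ for every $u\in D$, and comes after $e$ when seen from $u$. So $[D,A\cap B]\subseteq F_{e'}$. As no link inside $A$ belongs to $F_{e'}$, we get $D-w\subseteq A'$. As $[w,A]\not\subseteq F_{e'}$, we get $s\in A$ and $sw\notin F_{e'}$.

For each $u\in D-w$, the fibre $e'$ thus lies on $P_{us}$ and on $P_{ub}$, $b\in A\cap B$. By (T), $e\in P_{us}$. Since $[s,D]\not\subseteq F_e$, we conclude that

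$$sw\notin F_e\qquad\text{and}\qquad su\in F_e\ \text{ for all } u\in D-w.\tag{3}$$

By (3), $(D-w,w,B+s)$ is a separation with witness $e$. The choice of $D$ forces $D=\{u,w\}$ for some $u$, and then $u\to w$.

Now consider a separation with centre $u$. If $B$ met both its sides, the argument leading to (3), with $u$ in place of $w$, would give $su\notin F_e$, which is false. So by Claim 1 the separation has the form $w\to u$ or $s\to u$.

In the second case, a witness $e''$ satisfies $sb',sw\in F_{e''}$ and $su\notin F_{e''}$. But $sb',su\in F_{e'}$ and $sw\notin F_{e'}$, which contradicts (L) at $s$. Hence $u$ is plain, with $w\to u$ and $u\to w$. This contradicts part 3 of Lemma 3.3, and proves the claim.

By the two claims, every separation with centre $w\in D$ has the form $x\to w$ with $x\in D+s$. Regard these relations as arcs. Each router of $D$ has at least one entering arc, and it is plain exactly when it has only one. Each of the $|D|+1$ routers of $D+s$ has at most one leaving arc.

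Suppose first that all the routers of $D$ are plain. At most one of them receives its arc from $s$. Since $|D|\ge2$, another receives its arc from a router of $D$, and the lemma follows.

Otherwise, by counting arcs, exactly one router $w^*\in D$ is not plain, and every router of $D+s$ has an arc into $D$. Let $w^*\to v$ and $v\to y$, with $v,y\in D$. As $v\ne w^*$, the router $v$ is plain. By part 3 of Lemma 3.3, $y\ne w^*$. Hence $y$ is plain as well. □
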